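# Manifold Oblique Random Forests Without Honesty: Consistency That Does Not Depend on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold Oblique Random Forests (Morf) classify images and time series by splitting on sums over random patches. Their known consistency theorem fixes the dimension. It also requires honest trees, vanishing subsample fractions, a density bounded above and below, Lipschitz posteriors, and a finite dictionary that contains the coordinate axes. We remove all of these requirements. For balanced trees with a fixed number of candidate features per node, it is enough that the leaf size tends to infinity, however slowly, while remaining a vanishing fraction of the sample. The inputs may lie in any standard Borel space, and the forest is consistent for every distribution if and only if its dictionary separates points. We also prove a finite-sample bound in which the dimension does not appear. It implies that balanced Morf approaches the Bayes error uniformly over all resolutions of an image or signal. In contrast, on a two-class signal problem, every method that ignores the feature indices needs a sample size at least proportional to the resolution.

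## 1 Introduction

A random forest [2] averages trees that split on one coordinate at a time. Oblique forests such as Sporf [3] split on linear combinations drawn from a dictionary. Li et al. [1] observed that the dictionary can encode the layout of the features, and introduced Morf, whose splits use sums over neighboring pixels or time points. In their experiments this often reduces the required sample size considerably.

Their main theorem extends the consistency of generalized random forests [4, 5] to oblique splits. It is some distance from the method as it is used. The theorem asks for honest trees, whereas Morf places splits and fits leaves with the same labels. It asks for a full-dimensional density, which data on a lower-dimensional manifold do not have. It asks for every coordinate axis to be in the dictionary, which fails when patches are at least two pixels wide. Finally, it holds the dimension fixed and gives the same conclusion for Morf as for an axis-aligned forest, so it cannot explain why patches help.

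We close these gaps. Theorem 1 proves consistency without honesty or subsampling, and without any regularity of the inputs or the posteriors. It also identifies exactly which dictionaries work, and what the forest converges to when the dictionary is too poor. Theorem 2 is a dimension-free error bound. Theorems 3 and 4 show that the sample size Morf needs is bounded over all resolutions, and that this is false for axis-aligned forests and for Sporf.

## 2 Background and Related Work

### 2.1 Classification

Let $(X,Y)$ take values in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. Let $\mu$ be the law of $X$, and let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. For a real function $f$ we estimate
$$\eta(x)=\mathbb E[f(Y)\mid X=x].$$
When $\mathcal Y$ is finite, the indicator of class $y$ gives the posterior $\eta_y$. Let $L_n$ be the error probability, given the fitted model, of the rule that maximizes estimates $\hat\eta_y$. With $L^*$ the Bayes error, the usual plug-in inequality is
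$$0\le L_n-L^*\le\sum_y\int|\hat\eta_y-\eta_y|\,d\mu. \tag{1}$$

### 2.2 Random Forests

Balanced splits have been used to prove consistency since Gordon and Olshen [7], and were combined with random split directions in [6, 4, 5]. Bladt and Lemvig [10] give a recent treatment of honest axis-aligned forests. They assume a density bounded above and below and leave oblique splits for further work.

Without honesty, one usually bounds deviations uniformly over partitions [8] or over cells [9, 11]. The resulting conditions ask for leaves that grow at least logarithmically in $n$. With shape-regular cells, minimax rates are available for Lipschitz regression in fixed dimension [11, 12]. Consistency in growing dimension is known for additive models [13] and under a sufficient impurity decrease condition [14].

### 2.3 Oblique Forests

The closest result to ours is that of Li et al. [1]. Oblique partitions drawn independently of the responses are studied in [3, 15]. Zhan, Liu and Xia [16] prove consistency in fixed dimension for trees and forests that optimize their split directions, and Cattaneo, Chandak and Klusowski [17] obtain rates for libraries of ridge functions. Universally consistent rules of a different kind exist in all separable metric spaces [18]. We know of no earlier characterization of the dictionaries that make supervised forests consistent, and no guarantee for patch forests that is uniform in the resolution.

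Our proofs borrow the square-root impurity of Kearns and Mansour [19], sums of deviations over cells from Lugosi and Nobel [8], and the view of local averaging due to Stone [20]. Proving lower bounds from the symmetries of a learner is an idea of Ng [21]; Li, Zhang and Arora [22] applied it to permutations. Limitations of axis-aligned forests in high-dimensional Gaussian models are studied in [23].

## 3 Methods

### 3.1 Dictionaries on a General Input Space

A *dictionary* is a standard Borel space $\mathcal A$ of real functions on $\mathcal X$, called atoms, such that $(a,x)\mapsto a(x)$ is measurable. It carries a probability distribution $\nu$. We say that $\nu$ *separates points* if
$$\nu\{a:a(x)\ne a(x')\}>0\quad\text{whenever }x\ne x'.$$

A measurable set $S\subseteq\mathcal X$ is *$(\varepsilon,q)$-accessible* if, for some threshold $\tau$,
$$\nu\big\{a:\mu(S\,\triangle\,\{a\le\tau\})\le\varepsilon\big\}\ge q.$$
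It is *accessible* if for each $\varepsilon>0$ this holds with some $q>0$. Let $\mathcal G$ be the $\sigma$-field generated by the accessible sets and the $\mu$-null sets. By Lemma 1 below, it is the smallest $\sigma$-field containing the null sets for which $\nu$-almost every atom is measurable. Thus $\mathcal G$ is the information visible to the dictionary.

### 3.2 Forests Built from a Dictionary

To allow ties, every training and test input carries an independent uniform mark $u\in[0,1]$. A split $(a,\tau,\upsilon)$ sends an input to the lower child if $a(x)<\tau$, or if $a(x)=\tau$ and $u\le\upsilon$. We suppress the marks, and integrals against $\mu$ average over them.

Given the data, the forest consists of $B$ independent and identically distributed trees. Each tree is a measurable function of an independent random seed and of an ordered subsample of $s'\le n$ observations, drawn uniformly without replacement. The first $s\le s'$ of these are its *estimation points*. As in [4], node sizes count estimation points. The tree is *honest* if its partition does not depend on their responses. An ordinary tree has $s=s'$, and $s=n$ is allowed.

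A tree gives equal weights $W_i(x)$, summing to one, to the estimation points in the leaf of $x$. With $\bar W_i$ the average of these weights over the trees, the forest estimate is
$$\hat\eta(x)=\sum_i\bar W_i(x)f(Y_i).$$

#### 3.2.1 Examples of Separating Dictionaries

Linear atoms on $\mathbb R^p$ separate points exactly when the support of $\nu$ spans $\mathbb R^p$.

The zero-padded patches of [1] have this property whatever the minimum patch size. In one dimension, the clipped windows of a fixed width that end at positions $1,\dots,p$ form a triangular system. In two dimensions, products of such windows span.

On a Riemannian manifold, the atoms $\operatorname{dist}(\cdot,z)$ separate points if the law of $z$ has full support.

## 4 Theoretical Results

All proofs are in Appendix A.

### 4.1 Classifier Consistency

Fix $\alpha\in(0,1/3]$ and a nondecreasing function $\varphi:(0,1]\to(0,1]$.

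**Specifications**

1. *Candidates.* The seed assigns a list of at most $d$ atoms to every possible node, that is, to every finite binary word. A split at that node uses an atom from its list.
2. *Exploration.* Condition on the subsample and on all splits at depths less than $t$. At a node of depth $t$ with at least $K$ points, the chosen atom lies in any set $A$ with $\nu(A)>0$ with probability at least $\varphi(\nu(A))$.
3. *Balance.* Each child receives at least a fraction $\alpha$ of its parent's points. Each leaf has at least $k\ge1$ and fewer than $K$ points.

Subject to these rules, the splits may depend on the responses in any way.

By *balanced Morf* we mean the following algorithm. At a node with $m\ge2k$ points, draw $d$ independent atoms from $\nu$. Among their splits that leave at least $\max(k,\alpha m)$ points on each side, choose the best by the Gini criterion. A median split always qualifies, so the specifications hold with $K=2k$ and $\varphi(u)=u^d$.

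The forests of [1] also satisfy the specifications. Take the whole finite dictionary as the list, let $\nu$ be uniform on the coordinate axes, and let $\varphi$ be constant.

The parameters $s,s',k,K,d,B$ may depend on $n$. We assume $s/K\to\infty$ and consider two regimes.

- **(N)** $k/\log(2d)\to\infty$. Honesty is not required, and $s'\le n$ and $B\ge1$ are arbitrary.
- **(H)** The trees are honest, $\log(2d)=O(k)$, and $k\min(B,n/s')\to\infty$.

Regime (N) is our main concern. For fixed $d$ it says only that $k\to\infty$. Regime (H) is included to cover the honest forests with bounded leaves considered in [1].

**Theorem 1.** *Let the forests satisfy Specifications 1–3 in regime (N) or (H). Let $(X,Y)$ have any distribution with $\mathbb Ef(Y)^4<\infty$.*

*(a) If $\nu$ separates points, or more generally if $\eta$ is $\mathcal G$-measurable, then*
$$\mathbb E|\hat\eta(X)-\eta(X)|\to0.$$

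*(b) Suppose that the law of every candidate atom is absolutely continuous with respect to $\nu$, as in balanced Morf. Then the convergence in (a) holds only if $\eta$ is $\mathcal G$-measurable. In regime (N), $\hat\eta$ always converges in this sense to $\eta_{\mathcal G}=\mathbb E_\mu[\eta\mid\mathcal G]$.*

**Corollary 1.** *In either regime, if $\nu$ separates points, then $\mathbb EL_n\to L^*$ for every classification problem on $\mathcal X$. Under the condition in (b), separation is also necessary: without it there is a problem with $L^*=0$ and $L_n=1/2$ for all $n$.*

The theorem of [1] is phrased for estimating equations, and ours extends to them. Let $\ell(\theta,y)$ be convex in $\theta\in\mathbb R^r$, with $\ell(0,y)=0$ and subgradient $-\psi_\theta(y)$. Put $G(\theta;x)=\mathbb E[\ell(\theta,Y)\mid X=x]$. As in Assumption 5A of [1], let $\hat\theta(x)$ satisfy
$$\Big\|\sum_i\bar W_i(x)\,\psi_{\hat\theta(x)}(Y_i)\Big\|\le C\max_i\bar W_i(x). \tag{2}$$

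**Corollary 2.** *In either regime, suppose that $\nu$ separates points and that $\mathbb E\,\ell(\theta,Y)^4<\infty$ for each $\theta$. If $G(\cdot;x)$ has a unique minimizer $\theta(x)$ for $\mu$-almost every $x$, then $\hat\theta(X)-\theta(X)\to0$ in probability.*

These statements concern a random test point, since without continuity the target is defined only almost everywhere. Under a density assumption we also recover the pointwise conclusion of [1], with the usual bound on conditional variances, for every spanning dictionary.

**Proposition 1.** *Let $X$ have a density on $[0,1]^p$ bounded away from zero and infinity. Let $\mathcal A$ be a finite set of nonzero linear atoms, and let the support of $\nu$ span $\mathbb R^p$. Suppose that $\eta$ is continuous and $\operatorname{Var}(f(Y)\mid X)$ is bounded. Then, in regime (H), $\hat\eta(x)\to\eta(x)$ in probability at every $x$.*

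*If these hypotheses hold for every $f=\ell(\theta,\cdot)$, then $\hat\theta(x)\to\theta(x)$ in probability wherever the minimizer is unique.*

### 4.2 A Dimension-Free Error Bound

We say that $g:\mathcal X\to[0,1]$ has *$(\varepsilon,q)$-variation at most $V$* if
$$|g(x)-g(x')|\le\int|\mathbf 1_{S_z}(x)-\mathbf 1_{S_z}(x')|\,\Lambda(dz)\quad\text{for all }x,x'. \tag{3}$$
Here $(S_z)$ is a jointly measurable family of $(\varepsilon,q)$-accessible sets and $\Lambda$ is a measure of mass at most $V$. For instance, any $[0,1]$-valued function of the indicators of $r$ such sets has variation at most $r$. Put
$$\gamma=\frac{\alpha\,\varphi(q/2)}{3},\qquad \Delta(\kappa)=\sqrt{\frac{8\log(64\,d\kappa/\alpha^2)}{\kappa}}.$$
The function $\Delta$ is decreasing for $\kappa\ge1$.

**Theorem 2.** *Let a forest satisfy Specifications 1–3 with $K\le s$, and let $0\le f\le1$. For every distribution and every $g$ with $(\varepsilon,q)$-variation at most $V$,*
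$$\mathbb E|\hat\eta(X)-\eta(X)|\le2\|\eta-g\|_{L^1(\mu)}+8V\Big(\frac Ks\Big)^{\gamma}+\frac{24V\sqrt\varepsilon}{\alpha}+(2V+3)\Delta(k).$$

For example, suppose that $\eta$ is a Lipschitz function of finitely many bounded atoms, each of probability at least $q$. Integrating over their thresholds gives (3) with $g=\eta$ and $\varepsilon=0$. Choosing $K=2k\asymp s^{2\gamma/(1+2\gamma)}$ gives the rate
$$s^{-\gamma/(1+2\gamma)}\sqrt{\log(ds)}.$$
The exponent depends on how often the dictionary offers useful features. The ambient dimension and the law of $X$ play no further role.

### 4.3 Consistency at Every Resolution

We represent a signal ($J=1$) or an image ($J=2$) by its cumulative intensity. So let $\mathcal X$ be the space of continuous functions on $[0,1]^J$ that vanish when some coordinate is zero. For a box $R$, let $a_R(x)$ be the increment of $x$ over $R$, which is the total intensity in $R$. This covers every integrable image, with or without added white noise.

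At resolution $p$, the learner sees the $p^J$ pixel values $a_Q(X)$, where $Q$ ranges over the cells of the regular grid. The sum over a patch $R$ is then $a_R(X)$.

Fix $b\in(0,1]$, and let $\nu_p$ be the patch distribution of [1] with widths from $1$ to $\lceil bp\rceil$. Independently along each axis, it draws a uniform width, draws a uniform position among those meeting the grid, and clips the window to the grid. Let $L_{n,p}$ be the error of balanced Morf with this dictionary. Let $L_p^*$ be the Bayes error given the pixels, and $L^*_\infty$ the Bayes error given all of $X$.

**Theorem 3.** *Fix $d$ and $\alpha$. Let $k\to\infty$ and $s/k\to\infty$, with $k$ and $s$ not depending on $p$. For every classification problem on $\mathcal X$,*
$$\lim_{n\to\infty}\ \sup_{p\ge1}\ \big(\mathbb EL_{n,p}-L_p^*\big)=0.$$
*Moreover, $\mathbb EL_{n,p_n}\to L^*_\infty$ for every sequence $p_n\to\infty$, however fast it grows.*

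Call a learner *index-blind* if the law of its prediction is unchanged when one permutation is applied to the features of all training and test inputs. Axis-aligned forests and Sporf are index-blind when ties between splits are broken at random.

**Theorem 4.** *Let $Y$ be uniform on $\{-1,1\}$, and let $X(t)=Y\beta\min(t,1-t)+Z(t)$ on $[0,1]$, where $\beta\ge1$ and $Z$ is an independent standard Brownian motion. For even $p$, the Bayes error is $L_p^*=\Phi(-\beta)$, where $\Phi$ is the standard normal distribution function. Every index-blind learner has expected error at least*
$$\frac12-2\beta^2\sqrt{n/p}.$$

Thus, if $n\to\infty$ and $p/n\to\infty$, balanced Morf attains the Bayes error on this problem while every index-blind method tends to chance. This is a precise version, for forests, of the suggestion in [1] that access to the feature indices is a source of statistical advantage.

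## 5 Discussion

Balance does the work that was previously assigned to honesty and to the density assumption. It forces most nodes to be small, so a tree has too few options to fit noise once its leaves grow. It also forces every split along a useful atom to remove a fixed share of an impurity, up to an approximation error. Neither fact involves the geometry of the cells, which is why the dimension drops out.

Several limits remain. We do not treat unbalanced splits or sampling with replacement. The exponent $\gamma$ must hold for the least favorable split rule; it is small, and we do not claim that it is optimal. Theorem 3 keeps the number of candidates fixed and lets the largest patch scale with the resolution. Finally, some growth of the leaves is needed in regime (N), since a single classification tree with bounded leaves cannot approach a constant irrational posterior.

## Appendix A: Proofs

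### A.1 Dictionary Results

**Lemma 1.** *$\mathcal G$ is the smallest $\sigma$-field containing the $\mu$-null sets for which $\nu$-almost every atom is measurable. If $\nu$ separates points, then $\mathcal G$ contains every Borel set.*

*Proof.* Choose a sequence $(E_i)$ of Borel sets that is dense for the pseudometric $\mu(E\triangle E')$. For rational $\tau$ and positive integers $i,j$, put
$$A_{i,j,\tau}=\{a:\mu(E_i\triangle\{a\le\tau\})\le1/j\}.$$
Discard the union of those $A_{i,j,\tau}$ that are $\nu$-null. For a remaining atom $a$ and any $j,\tau$, some $A_{i,j,\tau}$ contains $a$ and therefore has positive measure. Each of its members $a'$ satisfies $\mu(\{a\le\tau\}\triangle\{a'\le\tau\})\le2/j$. So $\{a\le\tau\}$ is accessible for every rational $\tau$, and $a$ is $\mathcal G$-measurable.

Conversely, suppose that a $\sigma$-field contains the null sets and makes almost every atom measurable. Each accessible set is a limit in measure of its members, and so belongs to it.

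For the last claim, let $X,X'$ have law $\mu$ and be conditionally independent copies given $\mathcal G$. Every $\mathcal G$-measurable atom satisfies $a(X)=a(X')$ almost surely. By Fubini's theorem, $\nu\{a:a(X)\ne a(X')\}=0$ almost surely. Separation forces $X=X'$ almost surely. Hence every Borel indicator has zero conditional variance given $\mathcal G$. ∎

### A.2 Partition Results

In this subsection we consider one tree. Let $P$ be the law of an observation. Let $P_s$ and $\mu_s$ be the empirical laws of the estimation points and of their inputs.

For $1\le M\le s$, let $\mathcal P_M$ be the partition obtained by stopping each branch at its first node that is a leaf or has fewer than $M$ points. Every cell has at least $\max(k,\alpha M)$ points. The cells of $\mathcal P_1$ are the leaves. If $M\ge K$, every cell has fewer than $M$ points.

For a fixed function $\chi$ of an observation, with $|\chi|\le1$, put
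$$D_M(\chi)=\sum_{C\in\mathcal P_M}|(P_s-P)(\chi\mathbf 1_C)|.$$

**Lemma 2.** $\mathbb ED_M(\chi)\le\Delta(\max(k,\alpha M))$.

*Proof.* Write $\kappa=\max(k,\alpha M)$ and $N=s/\kappa$. The pruned tree has at most $N$ cells and at most $N$ internal nodes. Condition on the candidate lists, and draw an independent second sample of size $s$ with empirical law $P_s'$. Let $n_v$ be the number of the $2s$ pooled points in node $v$.

*Step 1: most nodes are small.* Put an internal node in class $j\ge0$ if its number of estimation points lies in
$$[\kappa(1-\alpha)^{-j},\ \kappa(1-\alpha)^{-j-1}).$$
A child has at most $1-\alpha$ times as many points as its parent, so the nodes of one class are disjoint. Class $j$ therefore has at most $N(1-\alpha)^j$ nodes, and their counts $n_v$ sum to at most $2s$. By the Cauchy–Schwarz inequality, summing over internal nodes,
$$\sum_v\sqrt{n_v}\le\sum_{j\ge0}\sqrt{2sN(1-\alpha)^j}\le cN,\qquad c=\frac{\sqrt{8\kappa}}{\alpha}.$$
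Now $\log\sqrt{n_v}\le\log c-1+\sqrt{n_v}/c$, and $c\ge e$. Summing gives $\sum_v\log\sqrt{n_v}\le N\log c$, that is,
$$\prod_vn_v\le(8\kappa/\alpha^2)^N. \tag{4}$$

*Step 2: counting.* Consider all trees on the pooled points that use the given lists, split each internal node into two nonempty parts, have at most $N$ cells, and satisfy (4). Attach a sign to each cell. Let $\Sigma$ be the resulting set of sign functions on the pooled points. It does not depend on which pooled points are the estimation points.

A node admits at most $dn_v$ splits of its pooled points. Generate a signed tree at random as follows. At each node, stop with either sign with probability $1/4$ each, choose each available split with probability $1/(2dn_v)$, and abort otherwise. By (4), each signed tree under consideration has probability at least
$$4^{-N}(2d)^{-N}(8\kappa/\alpha^2)^{-N}.$$
Hence $|\Sigma|\le(64d\kappa/\alpha^2)^N$.

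*Step 3: symmetrization.* By Jensen's inequality and Step 1,
$$\mathbb ED_M(\chi)\le\mathbb E\max_{\sigma\in\Sigma}(P_s-P'_s)(\sigma\chi).$$
Exchanging the $i$th points of the two samples preserves their joint law and leaves $\Sigma$ unchanged. We may therefore multiply the $i$th difference by an independent uniform sign $\epsilon_i$.

For a finite set $F$ of vectors, Massart's lemma [24] states that
$$\mathbb E\max_{w\in F}\sum_i\epsilon_iw_i\le\max_{w\in F}\|w\|_2\sqrt{2\log|F|}.$$
Our vectors of differences have norm at most $2\sqrt s$. Dividing by $s$ gives the bound $\Delta(\kappa)$. ∎

Given a set $S$, let $m_+(v)$ and $m_-(v)$ count the estimation points of node $v$ inside and outside $S$.

**Lemma 3.** *If $S$ is $(\varepsilon,q)$-accessible and $K\le M\le s$, then*
$$\frac1s\,\mathbb E\sum_{C\in\mathcal P_M}\min(m_+(C),m_-(C))\le I_M:=2\Big(\frac Ms\Big)^{\gamma}+\frac{6\sqrt\varepsilon}{\alpha}.$$

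*Proof.* Let $\tau$ and the set of atoms $A$, with $\nu(A)\ge q$, witness accessibility. Put $\rho=\varphi(q/2)$ and
$$H(v)=\sqrt{m_+(v)\,m_-(v)}.$$
By the Cauchy–Schwarz inequality, the values of $H$ at the two children of $v$ sum to at most $H(v)$.

*Step 1: one split.* Suppose that $v$ has $m$ points and is split along $a$. Let $e=e_v(a)$ count its points in $S\triangle\{a\le\tau\}$. Wherever the threshold lies, one child is contained in $\{a\le\tau\}$ or in $\{a>\tau\}$. The two cases are symmetric, so assume the first.

That child has at most $e$ points outside $S$, so its value of $H$ is at most $\sqrt{me}$. It has at least $\alpha m-e$ points in $S$. The other child thus has at most $(1-\alpha)m_+(v)+e$ points in $S$, and its value of $H$ is at most $\sqrt{1-\alpha}\,H(v)+\sqrt{me}$. The two values sum to at most
$$(1-\alpha/2)H(v)+2\sqrt{m\,e_v(a)}. \tag{5}$$

*Step 2: one level.* Call a node large if it has at least $M$ points. Large nodes are always split. For such a node, let $\bar e_v$ be the mean of $e_v(a)$ under $\nu(\cdot\mid A)$. By Markov's inequality, the atoms with $e_v(a)\le2\bar e_v$ have $\nu$-measure at least $q/2$. This set of atoms is determined by the subsample and the earlier splits. By Specification 2, one of them is chosen with conditional probability at least $\rho$.

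Use (5) on that event and the bound $H(v)$ otherwise. The conditional expectation of the children's sum is then at most
$$H(v)-\rho\Big(\frac{\alpha}{2}H(v)-2\sqrt{2m\bar e_v}\Big)_+\le\Big(1-\frac{\rho\alpha}2\Big)H(v)+2\sqrt2\,\rho\sqrt{m\bar e_v}.$$

Let $H_t$ be the sum of $H$ over the large nodes of depth $t$. These nodes are disjoint, so their terms $\sqrt{m\bar e_v}$ sum to at most $\sqrt{s\,\bar e_{\rm root}}$. Also $\mathbb E\bar e_{\rm root}\le s\varepsilon$. Therefore
$$\mathbb EH_{t+1}\le(1-\rho\alpha/2)\,\mathbb EH_t+2\sqrt2\,\rho s\sqrt\varepsilon.$$
Since $H_0\le s/2$, we obtain
$$\frac{\mathbb EH_t}{s}\le\frac12\Big(1-\frac{\rho\alpha}2\Big)^t+\frac{4\sqrt{2\varepsilon}}{\alpha}.$$

*Step 3: the whole partition.* There are at most $2^t$ cells of depth at most $t$, and each contributes at most $M/2$ to the sum in the lemma. Every deeper cell lies in a large node of depth $t$, so the deeper cells contribute at most $H_t$ in total.

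Take $t=\lfloor\frac12\log_2(s/M)\rfloor$. Then $2^tM/(2s)\le\frac12(M/s)^{1/2}$. Since $\rho\alpha/2\le1/6$ and $4\log2<3$, we also have $(1-\rho\alpha/2)^t\le\frac65(M/s)^\gamma$. Adding the bounds proves the lemma. ∎

**Lemma 4.** *Let $g$ have $(\varepsilon,q)$-variation at most $V$, and let $K\le M\le s$. There is a random $[0,1]$-valued function $h$, constant on each leaf, such that*
$$\mathbb E\int|g-h|\,d\mu_s\le2VI_M,\qquad\mathbb E\int|g-h|\,d\mu\le2VI_M+2V\Delta(\max(k,\alpha M)).$$

*Proof.* Let $\Gamma(x,x')$ denote the right side of (3). In each cell $C\in\mathcal P_M$, choose the estimation input $x_C$ that minimizes $\sum_{i\in C}\Gamma(X_i,x_C)$, and set $h=g(x_C)$ on $C$.

Suppose $C$ has $m$ points, and let $m_\pm^z$ be its counts for $S_z$. The minimum is at most the average over the $m$ choices of $x_C$, which is
$$\int\frac{2m^z_+m^z_-}{m}\,\Lambda(dz)\le2\int\min(m^z_+,m^z_-)\,\Lambda(dz).$$
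By Lemma 3, the expectation of $\sum_C\int_C\Gamma(x,x_C)\,\mu_s(dx)$ is at most $2VI_M$. This gives the first bound.

On $C$, the function $|\mathbf 1_{S_z}-\mathbf 1_{S_z}(x_C)|$ is the indicator of $S_z$ or of its complement. Replacing $\mu_s$ by $\mu$ therefore adds at most
$$\int\big[D_M(\mathbf 1_{S_z})+D_M(\mathbf 1_{S_z^c})\big]\,\Lambda(dz).$$
Lemma 2 gives the second bound. ∎

The next lemma replaces Stone's domination condition on the weights. It holds even for leaves of bounded size.

**Lemma 5.** *Let $r_1,\dots,r_s\in[0,1]$ be arbitrary functions of the subsample and seed, with mean $\bar r$. For $\lambda\ge1/\alpha$,*
$$\mathbb E\sum_iW_i(X)r_i\le\Delta(\alpha\lambda k)+\lambda\,\mathbb E\bar r.$$

*Proof.* Put $M=\lambda k$. If $M>s$, every leaf average is at most $s\bar r/k\le\lambda\bar r$.

Otherwise, for $C\in\mathcal P_M$ let $r_C$ be the largest average of the $r_i$ over a leaf in $C$. Either $C$ is a leaf, or it has fewer than $\lambda k$ points while each of its leaves has at least $k$. In both cases
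$$\mu_s(C)\,r_C\le\frac{\lambda}{s}\sum_{i\in C}r_i.$$
Hence $\sum_C\mu(C)r_C\le D_M(1)+\lambda\bar r$, and Lemma 2 applies. ∎

### A.3 Consistency Results

Write $\xi_i=f(Y_i)-\eta(X_i)$. If $h$ is constant on the leaves of a tree, then
$$\Big|\sum_iW_i(x)\eta(X_i)-\eta(x)\Big|\le|\eta(x)-h(x)|+\sum_iW_i(x)|\eta(X_i)-h(X_i)|. \tag{6}$$
Averaging (6) over the trees controls the bias of the forest. The remaining part of $\hat\eta-\eta$ is the noise $\sum_i\bar W_i\xi_i$.

**Lemma 6.** *(i) If $0\le f\le1$, then $\mathbb E|\sum_i\bar W_i(X)\xi_i|\le2\Delta(k)$.*

*(ii) If the trees are honest and $\operatorname{Var}(f(Y)\mid X)\le\sigma^2$, then for every $x$,*
$$\mathbb E\Big(\sum_i\bar W_i(x)\xi_i\Big)^2\le\frac{\sigma^2}k\Big(\frac1B+\frac{s'}n\Big).$$

*Proof.* (i) It suffices to treat one tree. Put $\xi=f(Y)-\eta(X)$, and let $\bar\xi_C\in[-1,1]$ be the mean of the $\xi_i$ in leaf $C$. Since $P(\xi\mathbf 1_C)=0$,
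$$\sum_C\mu(C)|\bar\xi_C|\le D_1(1)+\sum_C|P_s(\xi\mathbf 1_C)|=D_1(1)+D_1(\xi).$$
Apply Lemma 2.

(ii) For one tree, put $T=\sum_iW_i(x)\xi_i$. Condition on the seed and on the whole subsample except the estimation responses. This gives $\mathbb ET=0$ and $\mathbb ET^2\le\sigma^2/k$.

The conditional mean of $T$ given the data is a $U$-statistic of order $s'$. Its kernel is $T$ averaged over seeds and orderings. The variance of such a statistic is at most $s'/n$ times that of its kernel [25]. Using $B$ trees adds at most $\mathbb ET^2/B$ to the second moment. ∎

**Proof of Theorem 2.** Take $h$ from Lemma 4 with $M=K$. The last term of (6) is constant on leaves and at most one. Its integral against $\mu$ is therefore at most $D_1(1)+\int|\eta-h|\,d\mu_s$. Also $\mathbb E\int|\eta-g|\,d\mu_s=\|\eta-g\|_{L^1(\mu)}$. So the expected bias is at most
$$2\|\eta-g\|_{L^1(\mu)}+4VI_K+(2V+1)\Delta(k).$$
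Adding Lemma 6(i) gives the theorem. ∎

**Proof of Theorem 1.** In both regimes $\log(2d)=O(k)$. There is therefore a constant $C$ such that
$$\omega(\lambda):=\sup_n\Delta(\alpha\lambda k)\le C\sqrt{\frac{\log\lambda}{\lambda}}\qquad(\lambda\ge1/\alpha). \tag{7}$$

*Bounded responses.* Let $0\le f\le1$, and let $\delta$ be the $L^1(\mu)$ distance from $\eta$ to the $\mathcal G$-measurable functions. We claim that for every $\lambda\ge1/\alpha$,
$$\limsup_n\mathbb E|\hat\eta(X)-\eta(X)|\le(1+\lambda)\delta+\omega(\lambda). \tag{8}$$

Fix $\zeta>0$. The accessible sets generate $\mathcal G$ up to null sets. So there is a $[0,1]$-valued function $g$ of the indicators of finitely many accessible sets, say $r$ of them, with $\|\eta-g\|_{L^1(\mu)}\le\delta+\zeta$. Choose $\varepsilon>0$ with $12r\sqrt\varepsilon/\alpha\le\zeta$. Then $g$ has $(\varepsilon,q)$-variation at most $r$ for some $q>0$.

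Apply Lemma 4 with $M=\sqrt{sK}$. We have $M/s\to0$. We also have $M/k\to\infty$, so $\Delta(\alpha M)\to0$ by (7). It follows that $\mathbb E\int|\eta-h|\,d\mu$ and $\mathbb E\int|\eta-h|\,d\mu_s$ both have upper limit at most $\delta+2\zeta$.

By (6) and Lemma 5, the expected bias has upper limit at most $(1+\lambda)(\delta+2\zeta)+\omega(\lambda)$. The noise tends to zero, by Lemma 6(i) in regime (N) and by Lemma 6(ii) in regime (H). Letting $\zeta\to0$ proves (8).

*Truncation.* For general $f$, let $f_t$ be $f$ clipped to $[-t,t]$, with conditional mean $\eta_t$ and forest estimate $\hat\eta_t$. For large $u$, Lemma 5 with $\lambda=u^{8/3}$ gives
$$\mathbb E\sum_i\bar W_i(X)\mathbf 1\{|f(Y_i)|>u\}\le\omega(u^{8/3})+u^{-4/3}\,\mathbb Ef(Y)^4.$$
By (7), the right side is integrable at infinity. Integrating over $u>t$ gives
$$\lim_{t\to\infty}\sup_n\mathbb E|\hat\eta(X)-\hat\eta_t(X)|=0. \tag{9}$$
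Moreover, $\|\eta-\eta_t\|_{L^1(\mu)}\le t^{-3}\,\mathbb Ef(Y)^4$.

*Part (a).* If $\nu$ separates points, then $\eta$ is $\mathcal G$-measurable by Lemma 1. Whenever $\eta$ is $\mathcal G$-measurable, rescaling (8) gives
$$\limsup_n\mathbb E|\hat\eta_t(X)-\eta_t(X)|\le(1+\lambda)\,t^{-3}\,\mathbb Ef(Y)^4+2t\,\omega(\lambda).$$
Take $\lambda=t^{5/2}$. The right side tends to zero as $t\to\infty$, and (9) completes the proof.

*Part (b).* There are countably many candidate atoms, and by Lemma 1 they are almost surely all $\mathcal G$-measurable. For each value of the mark, every cell and the function $\hat\eta$ are then $\mathcal G$-measurable. So the error is at least the distance from $\eta$ to the closed subspace $L^1(\mathcal G)$. This proves necessity.

It also follows that $P\big((f(Y)-\eta_{\mathcal G}(X))\mathbf 1_C\big)=0$ for every cell $C$. This is the only property of the conditional mean used in Lemma 6(i). In regime (N), the proof of (8) therefore applies with $\eta_{\mathcal G}$ in place of $\eta$ and with $\delta=0$. Letting $\lambda\to\infty$ settles bounded $f$. The general case follows from (9), because conditional expectation is a contraction on $L^1$. ∎

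**Proof of Corollary 1.** Sufficiency follows from Theorem 1(a) and (1). For necessity, let $x\ne x'$ be points that $\nu$ does not separate. Give each probability $1/2$, and give them different labels. Almost surely, every candidate atom takes the same value at both. For every mark the forest then predicts the same class at both points, so $L_n=1/2$, while $L^*=0$. ∎

**Proof of Corollary 2.** One tree has $\sum_iW_i(x)^2\le1/k$. A second tree includes a given index among its estimation points with probability $s/n$, independently of the data and the first tree, and gives it weight at most $1/k$. Thus, in either regime,
$$\mathbb E\max_i\bar W_i(x)^2\le\mathbb E\sum_i\bar W_i(x)^2\le\frac1k\Big(\frac1B+\frac sn\Big)\to0.$$

Put $G_n(\theta)=\sum_i\bar W_i(X)\ell(\theta,Y_i)$. By Theorem 1, $G_n(\theta)\to G(\theta;X)$ in probability for each $\theta$. Every subsequence therefore has a further subsequence along which, almost surely, this convergence holds at all rational $\theta$ and $\max_i\bar W_i(X)\to0$.

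Finite convex functions that converge on a dense subset of $\mathbb R^r$ converge uniformly on compact sets [26, Theorem 10.8]. Fix $\delta>0$. By uniqueness of the minimizer, there is a random $c>0$ such that eventually $G_n\ge G_n(\theta(X))+c$ on the sphere of radius $\delta$ about $\theta(X)$. By convexity, every subgradient of $G_n$ outside that ball has norm at least $c/\delta$. By (2), $\hat\theta(X)$ eventually lies in the ball. This proves convergence in probability. ∎

**Proof of Proposition 1.** By Lemma 6(ii) and continuity of $\eta$, it suffices to show that the diameter of the leaf of $x$ tends to zero in probability. Let the density lie between $c$ and $1/c$.

Each cell lies between the open and closed versions of an intersection of the cube with at most $2|\mathcal A|$ halfspaces. These intersections form a VC class, so $\mu_s-\mu\to0$ in probability, uniformly over cells.

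Fix $t$. For large $n$, all nodes of depth less than $t$ are split, and all nodes of depth at most $t$ have empirical mass at least $\alpha^t$. With probability tending to one, each child at these depths therefore has at least a fraction $c_0=c^2\alpha/2$ of its parent's volume.

Consider such a split along $a$, and suppose that a child retains a fraction $u$ of the parent's width in direction $a$. By convexity, its closure contains the image of the parent under the homothety of ratio $u$ centered at a point where $a$ is extreme. Hence $u^p\le1-c_0$.

For an atom with $\nu(\{a\})>0$, the number of splits along $a$ among the first $t$ on the path of $x$ stochastically dominates a binomial variable with parameters $t$ and $\varphi(\nu(\{a\}))$. Letting $n\to\infty$ and then $t\to\infty$ shows that the width in direction $a$ tends to zero in probability. These atoms span $\mathbb R^p$, so the diameter does too.

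The claim about $\hat\theta(x)$ follows by running the proof of Corollary 2 at the fixed point $x$. ∎

### A.4 Resolution Results

**Proof of Theorem 3.** We regard the forests at all resolutions as forests on the same space $\mathcal X$. Consider the sets $\{a_R\le\tau\}$ for which the sides of $R$ have lengths in $(0,b]$ and $\mu(a_R=\tau)=0$. They generate the Borel $\sigma$-field. Indeed, such thresholds are dense, and every evaluation $x(t)$ is a finite sum of such increments.

Fix $\zeta>0$. We can choose finitely many of these sets, say $r$, so that each posterior $\eta_y$ given all of $X$ is within $\zeta$ in $L^1(\mu)$ of a $[0,1]$-valued function of their indicators. Choose $\varepsilon>0$ with $24r\sqrt\varepsilon/\alpha\le\zeta$.

Let $S=\{a_R\le\tau\}$ be one of the chosen sets. By continuity of $X$ and dominated convergence, there is $\delta>0$ such that
$$\mu(S\triangle\{a_{R'}\le\tau\})\le\varepsilon$$
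whenever all endpoints of $R'$ are within $\delta$ of those of $R$. Take $\delta$ smaller than half the shortest side of $R$.

Along each axis, for large $p$, at least $(\delta p/2)^2$ grid intervals have such endpoints and lie inside the corresponding side of $R$. Each is drawn with probability at least $1/(2p^2)$. So $S$ is $(\varepsilon,(\delta^2/8)^J)$-accessible under $\nu_p$ for all large $p$.

There are thus $p_0$ and $q>0$ such that all $r$ sets are $(\varepsilon,q)$-accessible for every $p\ge p_0$. The bound of Theorem 2 is then the same for all these $p$. With (1), it gives
$$\limsup_n\ \sup_{p\ge p_0}\ \mathbb EL_{n,p}\le L_\infty^*+3|\mathcal Y|\zeta.$$
Since $L_{n,p}\ge L_p^*\ge L_\infty^*$ and $\zeta$ is arbitrary, this proves the claim about $p_n$. It also bounds the excess error over $L_p^*$ for $p\ge p_0$.

For each of the finitely many $p<p_0$, the dictionary includes all single pixels with positive probability. Corollary 1, applied to the pixel vector, gives $\mathbb EL_{n,p}\to L_p^*$. Letting $\zeta\to0$ completes the proof. ∎

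**Proof of Theorem 4.** After multiplication by $\sqrt p$, the pixel vector is $Y\beta\sigma/\sqrt p$ plus standard Gaussian noise. Here $\sigma$ equals $1$ on the first half of the coordinates and $-1$ on the second half. This gives $L_p^*=\Phi(-\beta)$.

An index-blind learner has the same expected error for every permutation of $\sigma$. Its error is therefore at least the optimal error under the following prior on such permutations. Put $m=p/2$, take independent uniform signs $\epsilon_1,\dots,\epsilon_m$, and let $\sigma_{2j-1}=-\sigma_{2j}=\epsilon_j$.

The sums within pairs are independent noise. The differences within pairs, divided by $\sqrt2$, have law $N(Yc\epsilon_j,1)$, where $c=\beta/\sqrt m$. By sufficiency, the training sample reduces to independent variables $V_j\sim N(a\epsilon_j,1)$, where $a=c\sqrt n$. Let $T_j$ be the differences of the test input.

Given the test label $Y=\pm1$, the pairs $(V_j,T_j)$ are independent with a common law $Q_\pm$. Let $Q$ be the product of the mixtures $\frac12N(a,1)+\frac12N(-a,1)$ and $\frac12N(c,1)+\frac12N(-c,1)$. The addition formula for $\cosh$ gives
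$$\frac{dQ_\pm}{dQ}(v,t)=1\pm\tanh(av)\tanh(ct).$$
Using $\sqrt{1-u}\ge1-u$ on $[0,1]$ and $|\tanh u|\le|u|$, the Hellinger affinity of $Q_+$ and $Q_-$ satisfies
$$\mathbb E_Q\sqrt{1-\tanh^2(aV)\tanh^2(cT)}\ge1-a^2(1+a^2)\,c^2(1+c^2).$$

If $a>1$, the asserted lower bound is negative and there is nothing to prove. Otherwise $c\le a\le1$, and the affinity $F$ of the $m$-fold products satisfies
$$1-F\le4ma^2c^2=\frac{8n\beta^4}{p}.$$
Their total variation distance is at most $\sqrt{2(1-F)}\le4\beta^2\sqrt{n/p}$. With equally likely classes, the optimal error is one half of one minus this distance, which is at least $\frac12-2\beta^2\sqrt{n/p}$. ∎
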